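# EXACT EXPONENTIAL RATES IN THE KERNEL ESTIMATION OF MATUSITA'S AFFINITY OF SEVERAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $f_1,\dots,f_m$, $m\ge2$, be probability densities on $\mathbb R^d$, with Matusita affinity $\rho=\int(f_1\cdots f_m)^{1/m}dx$. Given independent samples of a common size $n$, Ahmad's estimate $\hat\rho$ is the affinity of the kernel density estimates. We ask how fast the probability of a fixed error vanishes, and for which densities it vanishes most slowly. Assuming only that the kernel is a probability density and that the bandwidth satisfies $a_n\to0$ and $na_n^d\to\infty$, we show that

(i) $P(|\hat\rho-\rho|>t)^{1/n}$ converges for every $t>0$, and no estimate that is consistent for all densities has a smaller limit;

(ii) for $0<t<1$, the supremum of this limit over all densities is $(1-\varepsilon)^m$, where $\varepsilon<1/m$ solves $m^m\varepsilon(1-\varepsilon)^{m-1}=(m-1)^{m-1}t^m$;

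(iii) if the densities coincide, then $P(\hat\rho\le r)^{1/n}\to(1-1/m)^{m(1-r)}$ for $0<r<1$.

The least favourable rate is also found for each given value of $\rho$: for underestimation when $m$ is arbitrary, and for overestimation when $m=2$. The evaluations rest on sharp inequalities for the affinity.

### 1. Introduction

Let $\mathbf f=(f_1,\dots,f_m)$, $m\ge 2$, be probability densities on $\mathbb R^d$. Matusita [14] measures their closeness by the affinity

$$\rho=\rho(\mathbf f)=\int[f_1(x)\cdots f_m(x)]^{1/m}dx. \tag{1.1}$$

Let $X_{j1},\dots,X_{jn}$ be a random sample from $f_j$, the $m$ samples being independent. Let $k$ be any probability density, put $k_a(x)=a^{-d}k(x/a)$, and define

$$\hat f_j(x)=n^{-1}\sum_{i=1}^n k_{a_n}(x-X_{ji}),\qquad \hat\rho=\rho(\hat f_1,\dots,\hat f_m), \tag{1.2}$$

where

$$a_n\to0\quad\text{and}\quad na_n^d\to\infty. \tag{1.3}$$

Ahmad [1] introduced $\hat\rho$ for $m=2$ and $d=1$. He proved consistency in mean square, gave conditions for strong consistency, and noted that these results carry over to several distributions. His conditions for strong consistency bound the densities away from zero, which is impossible on the whole line, but the $L_1$ theorem of Devroye [7] shows that (1.3) suffices. Thus consistency does not distinguish one value of $m$ from another. We ask whether the probability of a large error does. At what exponential rate does $P(|\hat\rho-\rho|>t)$ vanish, and which densities make this rate worst?

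Limit laws for related estimates are given under regularity conditions by Berrett and Samworth [4] and by Sreekumar, Goldfeld and Kato [17]. Singh and Póczos [16] prove exponential inequalities for two smooth densities bounded away from zero. Rubenstein et al. [15] prove tail bounds for several divergences of a random mixture, but leave out the Hellinger distance. Devroye's exponential bound for the $L_1$ error applies to all densities, but yields for $\hat\rho$ an exponent only of order $t^{2m}$.

Exact rates are known for the $L_1$ error of a kernel estimate (Louani [13]) and for certain statistics on partitions (Beirlant et al. [3], Biau and Györfi [5]). Lei and Wu [11] prove a large deviation principle for the kernel estimate in the weak topology of $L_1$. The affinity is not continuous in that topology, so the contraction principle does not apply to it.

Theorem 2.1 below identifies the rate for $\hat\rho$ as a minimum of Kullback–Leibler information, and shows that it is optimal. Its proof adapts the change of measure of Bahadur, Zabell and Gupta [2], a convexity argument of Csiszár [6], and the counting of types used in [3].

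The main part of the note, Theorems 2.2–2.5, evaluates the worst case exactly. The worst exponent is of order $t^m$ for small $t$, so it is quadratic only for two distributions. In the least favourable configuration each density is small on a region where the others are not, and the error occurs because each sample misses its own region altogether.

Two special cases of our inequalities are known. For $m=2$, Theorem 2.2 follows from the triangle inequality for the angle $\arccos\rho$. For $m=2$ and $\rho=1$, the inequality in Theorem 2.4 amounts to Lin's bound on the binary entropy [12]. The other cases appear to be new. They involve $2m$ densities, and so lie outside the joint range theorem of Harremoës and Vajda [9].

We write $K(h,f)=\int h\log(h/f)\,dx$ and $D(\mathbf h,\mathbf f)=\sum_jK(h_j,f_j)$, and put

$$I^-(r)=\inf_{\rho(\mathbf h)\le r}D(\mathbf h,\mathbf f),\qquad I^+(r)=\inf_{\rho(\mathbf h)\ge r}D(\mathbf h,\mathbf f),\qquad R(t)=\inf_{|\rho(\mathbf h)-\rho|>t}D(\mathbf h,\mathbf f). \tag{1.4}$$

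Here $\mathbf h$ ranges over $m$-tuples of densities and $\inf\emptyset=\infty$. A subscript $\mathbf f$ is added when needed. Limits in $n$ are always taken with the densities fixed, and worst cases are taken after the limit.

### 2. Main results

Four elementary facts will be used.

(a) By Hölder's inequality, $\rho$ is concave, $\rho(k_a*\mathbf h)\ge\rho(\mathbf h)$, and

$$|\rho(\mathbf g)-\rho(\mathbf h)|\le\sum_j\|g_j-h_j\|_1^{1/m}. \tag{2.1}$$

(b) Given $\mathbf h$ and $\delta>0$, there are functions $\phi_j$, bounded away from $0$ and $\infty$, such that

$$\phi_1\cdots\phi_m=1,\qquad \int\phi_jh_j\le\rho(\mathbf h)+\delta\quad(1\le j\le m). \tag{2.2}$$

Indeed, take a positive integrable $g\ge\sum_ih_i$ and put $\phi_j=\prod_i(h_i+\eta g)^{1/m}/(h_j+\eta g)$ with $\eta>0$ small.

(c) For bounded $w$ we have $K(h,f)\ge\int wh-\log\int e^wf$, with equality when $h$ is proportional to $e^wf$.

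(d) If $z\ne z'$ are positive and $ze^{-z}=z'e^{-z'}$, then $z+z'>2$. This holds because their logarithmic mean is $1$ and is less than their arithmetic mean.

**THEOREM 2.1.** *Assume* (1.3). *For every* $\mathbf f$ *and every kernel* $k$,

$$n^{-1}\log P(\hat\rho\le r)\to-I^-(r)\quad(0<r<\rho),\qquad n^{-1}\log P(\hat\rho\ge r)\to-I^+(r)\quad(\rho<r<1), \tag{2.3}$$

*and*

$$n^{-1}\log P(|\hat\rho-\rho|>t)\to-R(t)\qquad(t>0). \tag{2.4}$$

*If an estimate* $T_n$ *converges in probability to the affinity under every* $m$*-tuple of densities, then* $\liminf n^{-1}\log P(|T_n-\rho|>t)\ge-R(t)$.

**PROOF.** *Continuity of the rates.* Conditioning $f_1$ and $f_2$ on suitable disjoint sets shows that $I^-(0)<\infty$. Let $\rho(\mathbf h)\le r$ and $0<\eta<1$. Since $h_1dx$ has no atoms, there is a set $B$ with

$$\int_Bh_1=\eta,\qquad \int_B(h_1\cdots h_m)^{1/m}\ge\eta\rho(\mathbf h).$$

Replace $h_1$ by its conditional density $h_1'$ on the complement of $B$. The new affinity is at most $(1-\eta)^{1-1/m}r$. Also $K(h_1,f_1)\ge(1-\eta)K(h_1',f_1)-H(\eta)$, where $H$ is the binary entropy. Hence

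$$I^-(r)\le I^-\big((1-\eta)^{1-1/m}r\big)\le\frac{I^-(r)+H(\eta)}{1-\eta},$$

and $I^-$ is continuous on $(0,1]$.

The function $I^+$ is convex by (a). If $\rho>0$, it is finite: take every $h_j$ uniform on one set on which all the $f_j$ are bounded away from zero. It is then continuous on $(0,1)$. If $\rho=0$, it is infinite on $(0,1]$.

*Lower bounds.* Let $D(\mathbf h,\mathbf f)<\infty$ and $S=\{|T_n-\rho(\mathbf h)|<\delta\}$. The log-sum inequality gives

$$nD(\mathbf h,\mathbf f)\ge-P_{\mathbf h}(S)\log P_{\mathbf f}(S)-\log2.$$

Since $P_{\mathbf h}(S)\to1$, we get $\liminf n^{-1}\log P_{\mathbf f}(S)\ge-D(\mathbf h,\mathbf f)$. This proves the last assertion of the theorem.

By Devroye [7], condition (1.3) implies $\|\hat f_j-f_j\|_1\to0$ with probability one, for every density and every $k$. So (2.1) allows us to take $T_n=\hat\rho$. With the continuity just proved, this gives the lower bounds in (2.3), even for the events with strict inequalities.

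*Upper bound for overestimation.* Let $S=\{\hat\rho\ge r\}$ have positive probability. Conditionally on $S$, the observations in the $j$th sample have a common density $h_j^{(n)}$. The conditional mean of $\hat f_j$ is $k_{a_n}*h_j^{(n)}$. Superadditivity of information relative to a product measure, and concavity of $\rho$, give

$$D(\mathbf h^{(n)},\mathbf f)\le-n^{-1}\log P(S),\qquad \rho(k_{a_n}*\mathbf h^{(n)})\ge r. \tag{2.5}$$

Suppose that $-n^{-1}\log P(S)\le C<\infty$ along a subsequence. Information is lower semicontinuous and has compact level sets for weak convergence of measures ([8], Lemma 1.4.3). So along a further subsequence $\mathbf h^{(n)}$ converges weakly to densities $\mathbf h$ with $D(\mathbf h,\mathbf f)\le C$. The sequence $k_{a_n}*\mathbf h^{(n)}$ has the same limit.

For a finite partition into sets $A$ with Lebesgue null boundaries, Hölder's inequality and passage to the limit yield

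$$r\le\sum_A\prod_j\Big(\int_Ah_j\Big)^{1/m}.$$

Along increasing dyadic partitions that generate the Borel sets, the right side tends to $\rho(\mathbf h)$, by martingale convergence and (2.1). Hence $C\ge I^+(r)$.

*Upper bound for underestimation.* By (1.3) we can choose $b_n=o(a_n)$ and $L_n\to\infty$ so that $L_n/b_n$ is an integer and $(L_n/b_n)^d=o(n)$. Partition $[-L_n,L_n)^d$ into cubes of side $b_n$, and take its complement $O_n$ as one more cell. There are $M_n=o(n)$ cells. Let $\tilde f_j$ be the density that is proportional to $f_j$ on each cell and gives each cell its empirical mass.

A possible vector of cell counts for the $j$th sample has probability at most $\exp[-nK(\tilde f_j,f_j)]$. There are at most $\binom{n+M_n}{M_n}=e^{o(n)}$ such vectors. Therefore

$$P\big(D(\tilde{\mathbf f},\mathbf f)\ge C\big)\le e^{-nC+o(n)}. \tag{2.6}$$

Suppose that $D(\tilde{\mathbf f},\mathbf f)<C$. The empirical mass $\pi_j$ of $O_n$ is then at most $(C+\log2)/\log(1/\int_{O_n}f_j)$, which tends to zero. Moving mass within the cells shows that

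$$\|\hat f_j-k_{a_n}*\tilde f_j\|_1\le\sup_{|y|\le\sqrt d\,b_n/a_n}\|k(\cdot-y)-k\|_1+2\pi_j\le\delta_n,$$

for a nonrandom sequence $\delta_n\to0$. By (a),

$$\rho(\tilde{\mathbf f})\le\rho(k_{a_n}*\tilde{\mathbf f})\le\hat\rho+m\delta_n^{1/m}.$$

If $C<I^-(r)$, then $C<I^-(r+m\delta_n^{1/m})$ for large $n$. The event $\{\hat\rho\le r\}$ is then contained in the event in (2.6). This completes the proof of (2.3).

Finally, (2.4) follows by adding the two tails and using the continuity of the rates. If $\rho-t\le0$ or $\rho+t\ge1$, the corresponding event and the corresponding set of $\mathbf h$ are both empty. ∎

To evaluate the worst case, put $q=m/(m-1)$ and

$$\omega(\varepsilon)=m\,\varepsilon^{1/m}\Big(\frac{1-\varepsilon}{m-1}\Big)^{(m-1)/m},\qquad 0\le\varepsilon\le1/m. \tag{2.7}$$

This function increases continuously and strictly from $0$ to $1$. Denote its inverse by $\varepsilon(t)$.

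All the extremal densities come from one family. Let $A_0,\dots,A_m$ be disjoint sets of unit measure, and let $0\le c\le1$. The $j$th density of $\mathbf f^{c,\varepsilon}$ equals $c$ on $A_0$, $(1-c)\varepsilon$ on $A_j$, and $(1-c)(1-\varepsilon)/(m-1)$ on each of the other sets. Then

$$\rho(\mathbf f^{c,\varepsilon})=c+(1-c)\omega(\varepsilon). \tag{2.8}$$

The next theorem gives the exact modulus of continuity of the affinity of $m$ densities in terms of affinities of pairs.

**THEOREM 2.2.** *Let* $0\le\varepsilon\le1/m$. *If* $m^{-1}\sum_j\big(\int\sqrt{f_jh_j}\,\big)^2\ge1-\varepsilon$, *then*

$$|\rho(\mathbf f)-\rho(\mathbf h)|\le\omega(\varepsilon). \tag{2.9}$$

*Equality holds for* $\mathbf f=\mathbf f^{0,\varepsilon}$ *and* $\mathbf h=\mathbf f^{0,0}$.

**PROOF.** The case of equality and the two extreme values of $\varepsilon$ are immediate. By symmetry it suffices to bound $\rho(\mathbf f)-\rho(\mathbf h)$.

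Let $0<v<1$ and $u=v^q$, so that $u^{m-1}=v^m$. We claim that positive numbers $w_j$ with product $v^m$ satisfy

$$\prod_j\Big(1-\frac{1-u}{1+w_j}\Big)=\prod_j\frac{u+w_j}{1+w_j}\ge v^m. \tag{2.10}$$

Let $\sigma_i$ be their elementary symmetric functions. Then

$$\prod_j(u+w_j)-u^{m-1}\prod_j(1+w_j)=\sum_{i=0}^m(u^{m-i}-u^{m-1})\sigma_i.$$

Only the term $i=0$ is negative. The terms $i=0$ and $i=m$ add up to $u^m-u^{2m-2}\ge0$, which proves (2.10).

Take $\phi_j$ as in (2.2), and put $w_j=v\phi_j$, $r=\rho(\mathbf h)+\delta$ and $z=m^{-1}\sum_j\int f_j/(1+w_j)$. By Schwarz's inequality,

$$\Big(\int\sqrt{f_jh_j}\Big)^2\le(1+vr)\int\frac{f_j}{1+w_j}.$$

Hence $z\ge(1-\varepsilon)/(1+vr)\ge1-\varepsilon-vr$.

Apply the inequality of arithmetic and geometric means to the numbers $f_j[1-(1-u)/(1+w_j)]$, use (2.10), and integrate. This gives

$$v\rho(\mathbf f)\le1-(1-u)z\le\varepsilon+u(1-\varepsilon)+vr.$$

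Now choose $u=(m-1)\varepsilon/(1-\varepsilon)$. For this choice,

$$\varepsilon+u(1-\varepsilon)=m\varepsilon=v\,\omega(\varepsilon). \tag{2.11}$$

Letting $\delta\to0$ proves (2.9). ∎

**THEOREM 2.3.** *Assume* (1.3). *For every kernel* $k$ *and* $0<t<1$,

$$\sup_{\mathbf f}\ \lim_{n\to\infty}P(|\hat\rho-\rho|>t)^{1/n}=[1-\varepsilon(t)]^m. \tag{2.12}$$

*For* $m=2$ *the right side is* $[(1+\sqrt{1-t^2})/2]^2$. *For every* $m$, *the exponent* $-m\log[1-\varepsilon(t)]$ *is asymptotic to* $(1-1/m)^{m-1}t^m$ *as* $t\to0$.

**PROOF.** Jensen's inequality gives $(\int\sqrt{f_jh_j})^2\ge\exp[-K(h_j,f_j)]$. The average of these squares is therefore at least $\exp[-D(\mathbf h,\mathbf f)/m]$. By Theorem 2.2,

$$|\rho(\mathbf h)-\rho(\mathbf f)|\ge t\quad\text{implies}\quad D(\mathbf h,\mathbf f)\ge-m\log[1-\varepsilon(t)]. \tag{2.13}$$

Conversely, if $\varepsilon(t)<\varepsilon\le1/m$, the affinities of $\mathbf f^{0,\varepsilon}$ and $\mathbf f^{0,0}$ differ by more than $t$, while $D(\mathbf f^{0,0},\mathbf f^{0,\varepsilon})=-m\log(1-\varepsilon)$. Thus $\inf_{\mathbf f}R_{\mathbf f}(t)=-m\log[1-\varepsilon(t)]$, and (2.4) gives (2.12). The remaining statements follow from (2.7). ∎

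To find the worst rate at a given value of $\rho$, we need a counterpart of (2.10) in which two different configurations compete for the minimum.

**LEMMA 2.1.** *Let* $0<\kappa<1$ *and* $s>0$. *If* $w_1,\dots,w_m$ *are positive and have product* $s^m$, *then*

$$\prod_j(1-\kappa e^{-w_j})\ge\min\{(1-\kappa)^{m-1},\ (1-\kappa e^{-s})^m\}. \tag{2.14}$$

**PROOF.** Along a sequence that leaves every compact subset of the constraint set, $\max_jw_j\to\infty$. The lower limit of the product is then at least $(1-\kappa)^{m-1}$. So if the infimum is smaller than this, it is attained. It suffices to show that all coordinates of a minimizer are equal.

Put $w=e^y$ and $\psi(y)=\log(1-\kappa e^{-w})$. Differentiation gives

$$\psi'=\frac{\kappa w}{e^w-\kappa},\qquad \psi''=\psi'(1-w-\psi').$$

We are minimizing $\sum_j\psi(y_j)$ with $\sum_jy_j$ fixed. At a minimizer, all the $\psi'(y_j)$ have a common value $p>0$, and $\psi''(y_i)+\psi''(y_j)\ge0$ for $i\ne j$. The numbers $z_j=w_j+p$ all satisfy $z_je^{-z_j}=pe^{-p}/\kappa$. If $w_i\ne w_j$, then (d) gives

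$$\psi''(y_i)+\psi''(y_j)=p(2-z_i-z_j)<0,$$

a contradiction. ∎

**THEOREM 2.4.** *Let* $0<r<\rho\le1$. *The minimum of* $I^-_{\mathbf f}(r)$ *over all* $\mathbf f$ *with affinity* $\rho$ *is*

$$J_m(\rho,r)=m\sup_{0<v<1}\log\frac{(1-v)^r(1-v^q)^{1-r}}{1-\rho v}. \tag{2.15}$$

*If* $f_1=\dots=f_m$, *then under* (1.3), *whatever the common density and the kernel,*

$$P(\hat\rho\le r)^{1/n}\to(1-1/m)^{m(1-r)}\qquad(0<r<1). \tag{2.16}$$

**PROOF.** Fix $0<v<1$ and put

$$u=v^q,\qquad \kappa=1-u,\qquad s=\log\frac{1-u}{1-v}>0.$$

Both numbers on the right of (2.14) then equal $v^m$.

Let $\rho(\mathbf h)\le r$, take $\phi_j$ as in (2.2), and put $w_j=s\phi_j$ and $z=m^{-1}\sum_j\int f_je^{-w_j}$. Lemma 2.1 and the inequality of the means give $v\rho\le1-\kappa z$. By (c) and the concavity of the logarithm,

$$m^{-1}D(\mathbf h,\mathbf f)\ge-s(r+\delta)-\log z\ge-s(r+\delta)-\log\frac{1-\rho v}{1-u}.$$

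Letting $\delta\to0$ shows that $I^-_{\mathbf f}(r)\ge J_m(\rho,r)$.

To prove attainment, suppose first that $\rho<1$. For $0<\varepsilon\le\varepsilon(\rho)$ define $u$, $v$, $c$ and $r'$ by

$$u=v^q=\frac{(m-1)\varepsilon}{1-\varepsilon},\qquad c+(1-c)\omega(\varepsilon)=\rho,\qquad r'=\frac{c(1-v)}{1-\rho v}. \tag{2.17}$$

The number $r'$ is continuous in $\varepsilon$ and less than $\rho$. It tends to $\rho$ as $\varepsilon\to0$ and vanishes at $\varepsilon(\rho)$. We may therefore choose $\varepsilon$ so that $r'=r$.

By (2.11), $1-\rho v=c(1-v)+(1-c)(1-u)(1-\varepsilon)$. Consequently

$$\begin{aligned}m^{-1}D(\mathbf f^{r,0},\mathbf f^{c,\varepsilon})&=r\log\frac rc+(1-r)\log\frac{1-r}{(1-c)(1-\varepsilon)}\\&=r\log\frac{1-v}{1-\rho v}+(1-r)\log\frac{1-u}{1-\rho v}.\end{aligned}$$

This is the logarithm in (2.15). Since $\rho(\mathbf f^{c,\varepsilon})=\rho$ and $\rho(\mathbf f^{r,0})=r$, the bound is attained.

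Now let all the densities equal $f$. Letting $v\to1$ in (2.15) gives $J_m(1,r)\ge m(1-r)\log q$. Partition $\mathbb R^d$ into a set $B_0$ of probability $r$ and sets $B_1,\dots,B_m$ of probability $(1-r)/m$ each. Let $h_j$ equal $f$ on $B_0$, zero on $B_j$, and $qf$ elsewhere. Then $\rho(\mathbf h)=r$ and $D(\mathbf h,\mathbf f)=m(1-r)\log q$. Hence $I^-(r)=J_m(1,r)=m(1-r)\log q$, and (2.3) gives (2.16). ∎

For two densities the other tail can also be evaluated.

**THEOREM 2.5.** *Let* $m=2$ *and* $0<\rho<r<1$. *Put* $\varepsilon=(1-\sqrt{1-\rho^2})/2$ *and* $\varepsilon'=(1-\sqrt{1-r^2})/2$. *The minimum of* $I^+_{\mathbf f}(r)$ *over all pairs* $\mathbf f$ *with affinity* $\rho$ *is*

$$2\Big[\varepsilon'\log\frac{\varepsilon'}{\varepsilon}+(1-\varepsilon')\log\frac{1-\varepsilon'}{1-\varepsilon}\Big]. \tag{2.18}$$

**PROOF.** Put $y_0=\frac12\log[(1-\varepsilon)/\varepsilon]$. Define $w_1>w_2>0$ by

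$$\varepsilon'w_1=(1-\varepsilon')w_2,\qquad e^{w_1-w_2}=\frac{\varepsilon'(1-\varepsilon)}{\varepsilon(1-\varepsilon')},$$

and define $\alpha$ and $\beta>0$ by $\alpha+\beta e^{y_0}=e^{w_1}$ and $\alpha+\beta e^{-y_0}=e^{w_2}$. These definitions imply that

$$\beta e^{y_0-w_1}/w_1=\beta e^{-y_0-w_2}/w_2. \tag{2.19}$$

If $p_0$ is the common value, then $\alpha=e^{w_i}(1-p_0w_i)$ for $i=1,2$. The function $e^w(1-p_0w)$ equals $1$ at $w=0$, and on the real line it first increases and then decreases. Its peak lies between $w_2$ and $w_1$, so $\alpha>1$.

Thus $W(y)=\log(\alpha+\beta e^y)$ is positive. Put $\chi=\log W$, $p=\chi'$ and $z=1/p-W$. Differentiation gives

$$pz=\alpha e^{-W},\qquad ze^{-z}=\alpha e^{-1/p}/p,\qquad \chi''=p^2(z-1).$$

At a critical point $y>0$ of $\chi(y)+\chi(-y)$ we have $p(y)=p(-y)$ and $z(y)\ne z(-y)$. By (d), the second derivative there is positive. So there is at most one positive critical point, and it is a global minimum. By (2.19), $y_0$ is such a point. Hence

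$$W(y)W(-y)\ge w_1w_2\qquad\text{for all }y. \tag{2.20}$$

Take $\phi_1,\phi_2$ as in (2.2), this time for $\mathbf f$, and put $W_j=\log(\alpha+\beta\phi_j)$. If $\rho(\mathbf h)\ge r$, then (c), (2.20) and the inequality of the means give

$$D(\mathbf h,\mathbf f)\ge\int(W_1h_1+W_2h_2)-\sum_j\log\int e^{W_j}f_j\ge2r\sqrt{w_1w_2}-2\log[\alpha+\beta(\rho+\delta)].$$

Let $\delta\to0$. For $\mathbf f=\mathbf f^{0,\varepsilon}$ and $\mathbf h=\mathbf f^{0,\varepsilon'}$, take $\phi_1=e^{y_0}$ on $A_1$ and $\phi_1=e^{-y_0}$ on $A_2$. Then $\int\phi_jf_j=\rho$, each $h_j$ is proportional to $e^{W_j}f_j$, and $W_1h_1=W_2h_2$. Both inequalities are therefore equalities with $\delta=0$. For this pair $D(\mathbf h,\mathbf f)$ equals (2.18). ∎

*Remark 2.1.* Fix $0<\rho<1$ and let $t\to0$. By (2.17), the maximizing $v$ for $J_m(\rho,\rho-t)$ tends to zero. Expansion of (2.15) gives

$$J_2(\rho,\rho-t)\sim\frac{t^2}{(1-\rho)(2+\rho)},\qquad J_m(\rho,\rho-t)\sim\Big[\frac{m-1}{m(1-\rho)}\Big]^{m-1}t^m\quad(m\ge3).$$

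By contrast, (2.18) with $r=\rho+t$ is asymptotic to $t^2/(1-\rho^2)$. Thus even for two densities and small errors, the worst exponent for underestimation is smaller than that for overestimation, by the factor $(1+\rho)/(2+\rho)$.

*Remark 2.2.* The loss of the quadratic exponent occurs already for fixed normal densities. Let $f_j$ be the $N(0,1/\tau_j)$ density, and suppose that $\gamma=m\tau_1/\sum_j\tau_j>1$. Condition $f_1$ on $[-L,L]$ and leave the other densities unchanged. As $L\to\infty$, this costs information $\exp[-(\tau_1/2+o(1))L^2]$ and lowers the affinity by $\exp[-(\tau_1/(2\gamma)+o(1))L^2]$. Hence $R(t)\le t^{\gamma+o(1)}$ as $t\to0$. The power $\gamma$ can be arbitrarily close to $m$. For three densities with standard deviations $1,3,3$ it is $27/11$. By Theorem 2.1, no estimate that is consistent for all densities avoids this loss.

*Remark 2.3.* For overestimation of the smoothed affinity $\rho_n=\rho(k_{a_n}*\mathbf f)$, the bounds hold at every sample size and bandwidth. Convolution does not increase $D$, so (2.5) and (2.13) give

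$$P(\hat\rho\ge\rho_n+t)\le[1-\varepsilon(t)]^{mn}\qquad(0<t<1).$$

Likewise, if $m=2$ and $0<\rho_n<r<1$, then $-n^{-1}\log P(\hat\rho\ge r)$ is at least (2.18) with $\rho_n$ in place of $\rho$. Hore and Barber [10] give distribution-free bounds of this kind for the smoothed total variation distance.

*Remark 2.4.* Two questions are left open. One is the analogue of (2.18) for $m\ge3$. The other is whether $P(\hat\rho\le E\hat\rho-t)\le[1-\varepsilon(t)]^{mn}$ holds for every $n$.
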